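# The Blind Phase of Binary Splitting Using Max-MMD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binary splitting algorithm of Chakrabarty, Chakraborty and De grows a cluster one observation at a time by maximizing a weighted Maximum Mean Discrepancy (MMD). Its oracle version follows a single population from the first step. We ask when the data-driven version starts to do so, and answer this exactly for two Gaussian populations of very high effective dimension. Let the squared signal-to-noise ratio be $c\log n$. The first $n/(4c)$ transfers are then asymptotically no better than random draws, after which the algorithm switches abruptly to one of the two populations. Each is chosen with probability $1/2$, whatever their sizes. Hence $c=1/4$ is the sharp threshold for an informative split. Above it, the misclassification rate for equal sizes tends to $1/(8c)$, which is $1/16$ at the point where perfect clustering becomes possible. The proof turns the algorithm into a race between independent Gaussian paths and linearizes the race around an inverse first-passage boundary.

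## 1 Introduction

An old way to divide a dataset is to detach one observation and let it attract others one at a time (Macnaughton-Smith et al., 1964). Chakrabarty et al. (2025) built clustering methods for functional data on a kernel procedure of this kind, the Algorithm BS. They studied it in an oracle scenario, where each observation is represented by the empirical distribution of its own population. For two populations, they showed that the oracle transfers the whole of the smaller population first and splits the data exactly there.

Without an oracle, the first few observations may say almost nothing about their populations, even when the full sample determines every label. The growing cluster has to discover a population while it is being built, and it never returns an observation. This raises a question about the order of the transfers: *how long does the algorithm run before it follows one population?*

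Existing theory addresses other questions. The separation needed for perfect clustering of Gaussian mixtures is known sharply (Chen and Yang, 2021; Ndaoud, 2022). Lloyd's algorithm is understood from an informative start (Lu and Zhou, 2016), and greedy kernel assignment has been analysed for given cluster cores (Zhang et al., 2026). Lederman et al. (2026) study the fixed points of Lloyd's and Hartigan's algorithms in high dimension.

Two earlier works are closer to ours. Condon and Karp (2001) showed that a different greedy procedure amplifies a chance imbalance between planted classes. Their condition is sufficient and has a polynomial margin in $n$. Klump (2023) obtained the inverse first-passage problem as the limit of Brownian particles from which the extreme one is repeatedly removed. Such a law of large numbers cannot answer our question, which is decided by fluctuations of order $n^{-1/2}$. We follow these fluctuations until they become macroscopic.

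Our results are the following.

1. We find the limiting composition of the growing cluster at every step. It has a blind phase of explicit length.
2. We obtain the sharp threshold for an informative split and the exact limiting error above it. We know of no earlier result of this precision for a cluster grown greedily from one observation.
3. We show that the error is caused by the greedy path, since the exact maximizer of the same criterion is near-perfect throughout our regime.

Section 2 rewrites the criterion, and Section 3 describes the algorithm and the model. Section 4 states the results and Section 5 discusses their scope.

## 2 Prologue: The weighted MMD as a quadratic form

Let $X_1,\dots,X_n$ be the observations, $k$ a kernel and $\mathbf K=(k(X_i,X_j))$. For a set $S$ of $r$ indices with $0<r<n$, write $\widehat P_S$ for its empirical distribution. The criterion of Chakrabarty et al. (2025) is
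$$d_w(S,S^c)=\frac{r(n-r)}{n}\,\mathrm{MMD}^2(\widehat P_S,\widehat P_{S^c})=u_S^\top\mathbf K u_S ,$$
where $u_S$ is the unit vector in the direction of $\mathbf 1_S-(r/n)\mathbf 1$. The second equality follows by expanding the squared MMD.

## 3 Clustering Methodology and Model

**Algorithm BS: Binary Splitting** (Chakrabarty et al., 2025)

---

**Input:** $X_1,\dots,X_n$. Start with $C_1^{(0)}=\emptyset$ and $C_2^{(0)}=\{1,\dots,n\}$.

For $r=1,\dots,n-1$, move from the second set to the first the index that makes $d_w$ largest. Call the resulting sets $C_1^{(r)}$ and $C_2^{(r)}$.

**Output:** The partition at the step $N_{max}$ that maximizes $d_w(C_1^{(r)},C_2^{(r)})$.

---

We consider the location model
$$X_i=z_i\nu+\sum_{m=1}^p\sqrt{\theta_m}\,Z_{im}\phi_m .$$
Here $\nu\in L^2[0,1]$, the $\phi_m$ are orthonormal, and the $Z_{im}$ are independent $N(0,1)$. The label $z_i$ is $1$ for the $n_1$ members of population 1 and $0$ for the $n_2$ members of population 2. The parameters may depend on $n$. Put $\alpha_j=n_j/n$ and
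$$\Delta=\|\nu\|^2/\|\theta\|_2,\qquad \lambda=\sqrt n\,\alpha_1\alpha_2\Delta .$$
We assume the following.

(A1) The $\alpha_j$ are bounded away from $0$, and $\lambda^2/\log n\to c\in(0,\infty)$.

(A2) $\|\theta\|_\infty/\|\theta\|_2\le n^{-24}$.

(A3) $k(x,y)=\kappa(\|x-y\|^2/\widehat\sigma^2)$, where $\widehat\sigma$ is the median pairwise distance and $\kappa$ is a fixed function, $C^2$ near $1$, with $\kappa'(1)<0$.

Condition (A3) covers the Gaussian kernel and the Laplacian kernel used by Chakrabarty et al. (2025). Condition (A2) is a quantitative form of the high dimension, low sample size regime of Hall et al. (2005). Its exponent is not optimized, and it is used only to pass to a Gaussian matrix in Lemma 1.

## 4 Non-oracle analysis of the Algorithm BS

### 4.1 The order of the transfers

Let $N_j(r)$ count the members of population $j$ in $C_1^{(r)}$. The composition of this set is determined by the *imbalance*
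$$\mu_r=\frac{N_1(r)}{n_1}-\frac{N_2(r)}{n_2}.$$
Define
$$\tau=\min\Big\{1,\frac1{4c}\Big\},\qquad m_j(t)=\min\Big\{\frac{(t-\tau)_+}{\alpha_j},\ \frac{1-t}{1-\alpha_j}\Big\}.$$

**Theorem 1.** *Under (A1)–(A3), there is a random index $I\in\{1,2\}$ with $P(I=1)\to1/2$ such that*
$$\max_{1\le r<n}\big|\mu_r-(-1)^{I+1}m_I(r/n)\big|\to0\quad\text{in probability.}$$

Thus, up to $o(n)$ observations, the first $\tau n$ transfers take both populations in proportion to their sizes. The rest of population $I$ comes next, and the rest of the other population comes last. Unlike the oracle, the algorithm has no asymptotic preference for the smaller population.

### 4.2 The $d_w$ curve and the output

**Theorem 2.** *Under (A1)–(A3), the following statements hold.*

*(a) After a data-dependent increasing affine transformation, $d_w$ equals $1+o_P(1)$ at the true partition and, uniformly in $r$,*
$$d_w(C_1^{(r)},C_2^{(r)})=\frac{\alpha_1\alpha_2\,m_I(t)^2}{t(1-t)}+o_P(1),\qquad t=r/n .$$

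*(b) If $c\le1/4$, the output is uninformative: $\mu_{N_{max}}\to0$ in probability.*

*(c) If $c>1/4$, the first output cluster contains a fraction $1-o_P(1)$ of population $I$ and a fraction $1/(4c)+o_P(1)$ of the other population. For $n_1=n_2$, the misclassification rate tends to $1/(8c)$ in probability.*

*(d) For every $c>0$, the partition maximizing $d_w$ over all subsets has misclassification rate $O_P(1/\lambda)$.*

Formally setting $\tau=0$ in (a) gives the normalized oracle curve of Chakrabarty et al. (2025, equation (8)). For $n_1=n_2$, the theorem gives these limits.

| $c$ | $\le1/4$ | $1/2$ | $1$ | $2$ | $4$ |
|---|---|---|---|---|---|
| Misclassification rate | $1/2$ | $1/4$ | $1/8$ | $1/16$ | $1/32$ |
| Rand index | 0.500 | 0.625 | 0.781 | 0.883 | 0.939 |

For equal sizes and isotropic noise, the threshold for perfect clustering is $c=2$ (Chen and Yang, 2021; Ndaoud, 2022). So for every finite $c>2$ all labels are recoverable, while the Algorithm BS misplaces a positive fraction of them.

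**Remark 1.** Here is an informal account of the constant. The scores of the remaining observations move like Brownian paths, and the highest one is removed at each step. An imbalance $\mu$ raises the scores of population 1 by $\lambda\mu$. A path at a small distance $x$ below a smooth boundary survives for a short time $u$ with probability about $x\sqrt{2/(\pi u)}$. This suggests
$$\mu(t)\approx\lambda\int_0^t\sqrt{\frac{2}{\pi(t-s)}}\,\mu(s)\,ds+\text{noise of order }n^{-1/2}.$$
Solutions grow like $n^{-1/2}e^{2\lambda^2t}$, which reaches order one at $t=1/(4c)$.

## 5 Epilogue

The oracle describes the Algorithm BS well once a population has been found, but it omits the cost of finding one. At logarithmic signal strength this cost is a fixed fraction of the sample. By Theorem 2(c), asymptotically all of it falls on the cluster that was grown, and the cluster left behind is pure.

Our results are limits on a logarithmic scale, and we make no claim about their accuracy at small $n$. They cover two Gaussian populations that differ in location. Moderate effective dimension, scale differences and the length of the blind phase when $\lambda^2/\log n\to\infty$ are not treated here.

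## 6 Proofs and technical details

Both theorems are proved in the Supplementary Material, which follows the references.

## Supplementary Material

We write "whp" for "with probability tending to one" and take $n$ large. Constants $C$ may depend on fixed parameters but not on $n$. Factors $n^{o(1)}$ are deterministic and uniform in time. Let $\beta$ be a standard Brownian bridge, and put $t_0=0$ and $t_r=(r-\frac12)/n$ for $r\ge1$.

### Proof of Theorem 1

#### Step 1: Reduction to a race

Let $M=\Delta zz^\top+W$, where $W$ is symmetric with independent entries, $N(0,1)$ above the diagonal and $N(0,2)$ on it. Let $Y_1,\dots,Y_n$ be independent copies of
$$Y(r)=\beta(r/n)-\tfrac12\{\beta(1/n)+\beta(1-1/n)\},\qquad 1\le r<n .$$
Then $\mathrm{Cov}(Y(r),Y(l))=t_r-rl/n^2$ for $r\le l$. At step $r$, the *race* removes the remaining index with the largest score $Y_i(r)+z_ih_r$, where
$$h_r=\lambda\mu_{r-1}+\frac{\lambda(1/2-\alpha_1)}{n\alpha_1\alpha_2}\tag{1}$$
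and $\mu$ is the imbalance of the removed set. Note that $|\mu_r-\mu_{r-1}|\le C/n$.

**Lemma 1.** *(a) The data can be coupled with $W$ so that whp, for all $S$,*
$$d_w(S,S^c)=a_n+a_n'\,u_S^\top(M+R)u_S,$$
*where $a_n$, $a_n'>0$ and $R$ do not depend on $S$, and $\max|R_{ij}|\le Cn^{-6}$.*

*(b) The total variation distance between the order of transfers and the order of the race tends to $0$.*

*Proof.* (a) Put $\widetilde M_{ij}=(\langle X_i,X_j\rangle-\|\theta\|_1 1_{i=j})/\|\theta\|_2$. This matrix is the sum of $\Delta zz^\top$, Gaussian cross terms of variance at most $4\Delta n^{-24}$, and
$$\sum_m\theta_m(Z_{\cdot m}Z_{\cdot m}^\top-\mathrm{Id})/\|\theta\|_2 .$$
The last sum has the covariance of $W$. The third moments of the Euclidean norms of its terms add up to $m_3\le Cn^{-21}$.

Yurinskii's coupling (Pollard, 2002, Chapter 10) places a sum of independent centred vectors in $\mathbb R^d$ within $3\delta$ of a Gaussian vector with the same covariance, except with probability $Cx(1+|\log x|/d)$, where $x=m_3d\delta^{-3}$. With $d\le n^2$ and $\delta=n^{-6}$, we have $x=O(1/n)$. Hence whp $\max|\widetilde M_{ij}-M_{ij}|\le Cn^{-6}$.

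Next we linearize the kernel, as in El Karoui (2010). We have $\|X_i-X_j\|^2=2\|\theta\|_1+\|\theta\|_2D_{ij}$, where $D_{ij}=\widetilde M_{ii}+\widetilde M_{jj}-2\widetilde M_{ij}$ is $O(\log n)$ whp. Also $\|\theta\|_2/\|\theta\|_1\le n^{-24}$, so $x_0=2\|\theta\|_1/\widehat\sigma^2\to1$. Taylor's formula gives
$$\mathbf K=\kappa(x_0)\mathbf 1\mathbf 1^\top+\{\kappa(0)-\kappa(x_0)\}\mathrm{Id}+\kappa'(x_0)\|\theta\|_2\widehat\sigma^{-2}(D+R'),$$
with $\max|R'_{ij}|\le n^{-6}$. Since $u_S\perp\mathbf 1$, we have $u_S^\top Du_S=-2u_S^\top\widetilde Mu_S$. This proves (a).

(b) First run the algorithm with the criterion $u_S^\top Mu_S$. At step $r$ it maximizes $(Mv)_i+M_{ii}/2$, where $v=\mathbf 1_{C_1^{(r-1)}}-(r/n)\mathbf 1$. The contribution of $\Delta zz^\top$ to this score is $\sqrt n\,z_ih_r$.

Fix a deterministic order and relabel it $1,\dots,n$. Along this order the contribution of $W$ is
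$$V_i(r)=\sum_{j<r}W_{ij}-\frac rn\sum_jW_{ij}+\frac12W_{ii},\qquad i\ge r .$$
For $r\le l$, $i\ge r$ and $j\ge l$, direct calculation gives
$$\mathrm{Cov}(V_i(r),V_j(l))=\Big(r-\frac12-\frac{rl}n\Big)1_{i=j}+\frac{rl}{n^2}-\frac rn1_{i<l}.$$
The last two terms do not depend on $j$. Hence the differences $V_i(r)-V_{i'}(r)$ have jointly the same law as the differences $\sqrt n\{Y_i(r)-Y_{i'}(r)\}$. These differences determine whether the fixed order is produced, and with what winning margins. Summing over orders, the order and its margins have the same law as in the race scaled by $\sqrt n$.

Each $h_r$ has at most $n$ possible values, and $n\mathrm{Var}\,Y(r)\ge1/4$. By a union bound, the probability that some margin is below $n^{-9/2}$ is at most $Cn^4n^{-9/2}$. Adding $R$ changes each score by at most $Cn^{-5}$, so whp it does not change the order. ∎

#### Step 2: Barriers for the Brownian bridge

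Fix $\bar t<1$. In Steps 2–4, all times are at most $\bar t$.

We use the following result (Chen et al., 2011; Chen et al., 2021, Theorem 1). Let $B$ be Brownian motion started at $0$. Let $\bar F$ be smooth and positive on $[0,\infty)$, with $\bar F(0)=1$ and $\bar F'<0$. Then there is a boundary $g$, smooth on $(0,\infty)$, such that $\inf\{u>0:B(u)\ge g(u)\}$ has survival function $\bar F$.

Take $\bar F(u)=1/(1+u)$, write $\beta(t)=(1-t)B(t/(1-t))$, and set $b_*(t)=(1-t)g(t/(1-t))$. Then
$$T=\inf\{t>0:\beta(t)\ge b_*(t)\}$$
is uniform on $(0,1)$.

A *test function* is a Lipschitz function $f$ with $f(0)=0$. We also regard it as the sequence $(f(t_r))$. Put $\|f\|_t^2=\int_0^tf'^2$ and $\|f\|=\|f\|_{\bar t}$.

Let $E$ be a set of paths determined by time $t$. The Cameron–Martin formula gives $P(\beta+f\in E)=\mathbb E[1_Ee^{\xi-\mathrm{Var}(\xi)/2}]$, where $\xi$ is centred Gaussian, linear in $f$, and has variance at most $\|f\|_t^2/(1-\bar t)$. The derivative $D_E(f)=\mathbb E[1_E\xi]$ therefore satisfies
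$$|D_E(f)|\le C\|f\|_tP(E)^{1/2}.\tag{2}$$
For $\|f\|_t\le1$, Hölder's inequality also gives
$$\begin{aligned}|P(\beta+f\in E)-P(E)|&\le C\|f\|_tP(E)^{3/4},\\ |P(\beta+f\in E)-P(E)-D_E(f)|&\le C\|f\|_t^2 .\end{aligned}\tag{3}$$

For a real sequence $a$, define
$$A_a(r)=\{\beta(t_l)<a_l\text{ for }1\le l\le r\},\qquad F_a(r)=1-P(A_a(r)),$$
$$U_r^a(x)=F_a(r)+P(A_a(r),\ \beta(t_r)>x).$$
When $a$ is random, these deterministic functions are evaluated at its realized value.

Write $\beta(t_r)=\rho_r\beta(t_{r-1})+\zeta_r$, with $\rho_r>0$ and $\zeta_r$ independent of the past. Put $\mathcal P_rU(x)=\mathbb E\,U((x-\zeta_r)/\rho_r)$. Then
$$F_a(r)=\mathcal P_rU^a_{r-1}(a_r),\qquad U_r^a=\max\{\mathcal P_rU_{r-1}^a,\ F_a(r)\}.\tag{4}$$
This is a discrete form of the optimal stopping recursion of Ekström and Janson (2016).

**Lemma 2.** *Suppose $\varepsilon\ge1/n$ and $|F_a(l)-t_l|\le\varepsilon$ for all $l\le r$.*

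*(a) Let $T'$ be uniform on $(0,1)$ and a stopping time of $\beta$, possibly using independent randomization. For all $x$ and $l\le r$,*
$$P(A_a(l),\ \beta(t_l)>x)\le P(T'>t_l,\ \beta(t_l)>x)+2\varepsilon .$$

*(b) $P(A_a(r)\,\triangle\,\{T>t_r\})\le C\varepsilon^{1/10}$.*

*Proof.* (a) The functions $U_l'(x)=t_l+P(T'>t_l,\beta(t_l)>x)$ satisfy $U_l'\ge\max\{\mathcal P_lU'_{l-1},t_l\}$. By (4) and induction, $U_l^a\le U_l'+\varepsilon$. Now subtract $F_a(l)\ge t_l-\varepsilon$.

(b) We may assume $\varepsilon$ is small. Among the $t_l$, choose at most $C\varepsilon^{-1/2}$ points $0=s_0<s_1<\cdots$, ending at $t_r$, with gaps at most $2\sqrt\varepsilon$. Put $K=\varepsilon^{1/5}$. Let $\Omega$ be the event that $|\beta(s)-\beta(s')|<K$ whenever $|s-s'|\le2\sqrt\varepsilon$. Then $P(\Omega^c)\le C\varepsilon$.

On $\Omega\cap\{T>s_j\}$ we have $\beta(s_j)\le x_j:=\inf_{(s_{j-1},s_j]}b_*+K$. So (a) gives $P(A_a(r),\beta(s_j)>x_j)\le C\varepsilon$. Outside an event of probability $C\sqrt\varepsilon$, the set $A_a(r)$ is therefore contained in
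$$A'=\{\beta<b_*+2K\text{ on }(0,t_r]\}\supseteq\{T>t_r\}.$$
Apply (3) with the shift $-2\min(s,K)$, whose norm is at most $2\sqrt K$. This gives
$$P(A')\le P(\beta<b_*\text{ on }[K,t_r])+C\sqrt K\le P(T>t_r)+K+C\sqrt K .$$
Hence $P(A_a(r)\setminus\{T>t_r\})\le C\varepsilon^{1/10}$. The probabilities of $A_a(r)$ and $\{T>t_r\}$ differ by at most $\varepsilon$, which proves (b). ∎

Define $\mathcal Lf(t)=D_{\{T\le t\}}(f)$ and $q_0(u)=\sqrt{2/(\pi u)}$.

**Lemma 3.** *(a) There is a kernel $q$ with $\mathcal Lf(t)=\int_0^tq(s,t)f(s)\,ds$ and*
$$0\le q(s,t)\le q_0(t-s)+Cs^{-2/3}.$$
*For each $\eta>0$, we also have $q(s,t)\ge q_0(t-s)-C_\eta$ when $s\ge\eta$.*

*(b) Extend $\mathcal L$ to bounded $f$ by this formula. For $t<t'$,*
$$|\mathcal Lf(t')-\mathcal Lf(t)|\le C(t'-t)^{1/6}\sup_{[0,t']}|f| .$$

*Proof.* We first show that $g(u)/\sqrt u$ is nonincreasing. For $0<\varrho<1$, the passage time of $B$ over $g_\varrho(u)=g(\varrho u)/\sqrt\varrho$ has survival function $1/(1+\varrho u)$. Take its minimum with an independent, possibly infinite, time whose survival function is $(1+\varrho u)/(1+u)$. In the clock of $\beta$, this minimum is a uniform time $T'$.

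Apply both parts of Lemma 2 to the barrier with $F_a(l)=t_l$, and let $n\to\infty$. This gives
$$P(T>t,\ \beta(t)>x)\le P(T'>t,\ \beta(t)>x).$$
The left side is positive for all $x<b_*(t)$, because $b_*$ is continuous. The right side vanishes at $x=(1-t)g_\varrho(t/(1-t))$. Hence $g\le g_\varrho$, as claimed.

If $g(u)>0$, a passage during $(u/2,u]$ forces $B$ to reach $g(u)/\sqrt2$. Thus $u/C\le\exp\{-g(u)^2/(4u)\}$ for bounded $u$. It follows that, for $u'>u$,
$$\frac{g(u')-g(u)}{u'-u}\le\frac{g(u)_+}{2u}\le Cu^{-2/3}.\tag{5}$$

(a) Let $f\ge0$ be a test function. By the strong Markov property at the uniform time $T$,
$$\mathcal Lf(t)=\lim_{\varepsilon\downarrow0}\frac1\varepsilon P(T\le t,\ \beta<b_*+\varepsilon f\text{ on }(0,t])=\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int_0^tp_\varepsilon(s)\,ds.\tag{6}$$
Here $p_\varepsilon(s)$ is the probability that the bridge, started from $b_*(s)$ at time $s$, stays below $b_*+\varepsilon f$ until $t$. In the clock of $B$, the initial gap and the duration are
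$$x=\frac{\varepsilon f(s)}{1-s},\qquad d=\frac{t-s}{(1-s)(1-t)} .$$

Brownian motion stays below a line of intercept $x$ and slope $v$ for time $d$ with probability
$$\Phi\Big(\frac{vd+x}{\sqrt d}\Big)-e^{-2vx}\Phi\Big(\frac{vd-x}{\sqrt d}\Big).$$
For $v\ge0$ this is at most $x\{q_0(d)+2v\}$. For every $v$, its derivative at $x=0$ is at least $q_0(d)-2|v|$.

By (5), our boundary lies below such a line with slope $Cs^{-2/3}+O(\varepsilon)$. For $s\ge\eta$ and small $\varepsilon$, it lies above one with slope $-C_\eta$, since $g$ is smooth. Also
$$\frac{q_0(d)}{1-s}=q_0(t-s)\sqrt{\frac{1-t}{1-s}}\in[\,q_0(t-s)-C,\ q_0(t-s)\,].$$
Insert these bounds in (6), using Fatou's lemma for the lower one. The positive functional $f\mapsto\mathcal Lf(t)$ then lies between the integrals against the two stated bounds. It therefore has a density obeying them.

(b) If $f\ge0$ vanishes on $[t,t']$, then (6) gives $\mathcal Lf(t')\le\mathcal Lf(t)$. So $q(s,t')\le q(s,t)$ for almost all $s<t$. For $|f|\le1$ this yields
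$$|\mathcal Lf(t')-\mathcal Lf(t)|\le\mathcal L1(t)-\mathcal L1(t')+2\int_t^{t'}q(s,t')\,ds .$$
By (a), the integral of $q$ over an interval of length $x$ is at most $Cx^{1/3}$. Put $d=t'-t$ and $H(s)=\min(1,s/\sqrt d)$. Then $|\mathcal L1-\mathcal LH|\le Cd^{1/6}$, while (2) gives $|\mathcal LH(t')-\mathcal LH(t)|\le Cd^{-1/4}d^{1/2}$. ∎

Call a strictly increasing sequence $G$ in $(0,1)$ *admissible* if $|G_r-t_r|\le n^{-1/3}$. For any sequence $f$, there is a unique barrier $a$ with
$$\alpha_1F_{a-f}(r)+\alpha_2F_a(r)=G_r\quad\text{for all }r .$$
Indeed, as $a_r$ increases, the left side decreases continuously and strictly from $1$ to $G_{r-1}$, where $G_0=0$. Define $\mathcal N_Gf=F_{a-f}-F_a$. Its value at $r$ depends only on $f_1,\dots,f_r$.

**Lemma 4.** *Let $G$ be admissible.*

*(a) If $f_l\le f'_l$ for $l\le r$, then $\mathcal N_Gf(r)\le\mathcal N_Gf'(r)$.*

*(b) For test functions with $\|f\|_{t_r}\le1$, uniformly in $G$,*
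$$|\mathcal N_Gf(r)-\mathcal Lf(t_r)|\le C\|f\|_{t_r}\big(\|f\|_{t_r}+n^{-1/3}\big)^{1/20}.$$

*Proof.* (a) Let $a$ and $a'$ be the barriers of $f$ and $f'$. Assume inductively that $U^{a-f}_{l-1}\le U^{a'-f'}_{l-1}$ and $U^a_{l-1}\ge U^{a'}_{l-1}$.

Suppose $F_{a'-f'}(l)<F_{a-f}(l)$. Since $G_l$ is fixed, we then have $F_{a'}(l)>F_a(l)$. All the functions $\mathcal P_lU$ are nonincreasing. So by (4), the first inequality forces $a'_l-f'_l>a_l-f_l$, and the second forces $a_l'<a_l$. This contradicts $f_l\le f_l'$.

Hence $F_{a'-f'}(l)\ge F_{a-f}(l)$ and $F_{a'}(l)\le F_a(l)$. By (4), the induction continues.

(b) By (3), $|F_a(l)-t_l|\le C\|f\|_{t_r}+n^{-1/3}$ for $l\le r$. Also $\mathcal N_Gf(r)$ is within $C\|f\|_{t_r}^2$ of $D_{A_a(r)^c}(f)$. Use (2) and Lemma 2(b) to replace $A_a(r)^c$ by $\{T\le t_r\}$. ∎

#### Step 3: An equation for the imbalance

Put $\mu_r^*=\max_{l\le r}|\mu_l|$ and $\psi(t)=\min(\sqrt t,t\sqrt{2n})$. Then $\psi(t_r)=\sqrt{t_r}$ and $\|\psi\|^2\le C\log n$.

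**Lemma 5.** *The order of the race up to time $\bar t$ can be coupled with a process $w$, where $\sqrt{\alpha_1\alpha_2}\,w$ is a standard Brownian bridge, so that whp the following hold.*

*(a) For some admissible $G$ and all $r$,*
$$|\mu_r-\mathcal N_Gh(r)-n^{-1/2}w(t_r)|\le n^{-1/2+o(1)}(\mu_r^*+n^{-1/2})^{1/4}.$$

*(b) If $t_r\le(\log n)^{-20}$, then $|\mu_r|\le n^{-1/2}(\log n)^2\psi(t_r)$.*

*Proof.* Let $b_r$ be the winning score at step $r$. Define $F_a^Y$ like $F_a$, with $Y(l)$ in place of $\beta(t_l)$. Put $x_1(r)=F^Y_{b-h}(r)$ and $x_2(r)=F^Y_b(r)$. Let $\Psi_{j,r}(x)$ be the value of $x_j(r)$ when $b_r$ is replaced by $x$. It decreases continuously and strictly from $1$ to $x_j(r-1)$.

Condition on the indices removed and the winning scores before step $r$. The survivors are then independent, each conditioned only on having stayed below its barrier. The score of a survivor from population $j$ exceeds $x$ with probability
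$$\frac{\Psi_{j,r}(x)-x_j(r-1)}{1-x_j(r-1)} .$$
We get the same conditional laws by drawing independent uniforms $\xi_1,\dots,\xi_n$ once and giving survivor $i$ the score $\Psi_{j,r}^{-1}(\xi_i)$. This is a threshold construction in the spirit of Sellke (1983). In it, a member of population $j$ has been removed by step $r$ exactly when $\xi_i\le x_j(r)$. Thus
$$N_j(r)/n_j=x_j(r)+e_j(x_j(r)),\tag{7}$$
where $x+e_j(x)$ is the empirical distribution function of the uniforms of population $j$.

By Bernstein's inequality and a union bound over a grid, whp for all $x,x'$,
$$|e_j(x)-e_j(x')|\le C\sqrt{|x-x'|\log n/n}+C\log n/n .\tag{8}$$
The theorem of Komlós et al. (1975) couples $\sqrt{n_j}\,e_j$ with a Brownian bridge, whp within $C\log n/\sqrt n$ uniformly. Applied to both populations, it gives $w$ with $\sup|e_1-e_2-n^{-1/2}w|\le C\log n/n$. From (7) and (8),
$$|x_j(r)-t_r|\le|\mu_r|+C\sqrt{\log n/n},\qquad x_j(r)\le Ct_r\log n .\tag{9}$$

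We now replace $Y$ by $\beta$. Whiten the vectors $(Y(l))$ and $(\beta(t_l))$ with respect to the covariance $\min(t_l,t_{l'})$. Their covariances become $\mathrm{Id}-vv^\top$, with
$$v=n^{-1/2}(\sqrt2,1,\dots,1)\quad\text{and}\quad v=n^{-1/2}(1/\sqrt2,1,\dots,1)$$
respectively. Both are uniformly positive definite because $\bar t<1$. Their difference has rank at most two and norm $O(n^{-1/2})$. So the $\chi^2$ divergence between the two laws is $O(1/n)$, and for any bounded function $\Gamma$,
$$|\mathbb E\Gamma(Y)-\mathbb E\Gamma(\beta)|\le Cn^{-1/2}\{\mathbb E\Gamma(\beta)^2\}^{1/2}.\tag{10}$$

By (7)–(10), the sequence $G=\alpha_1F_{b-h}+\alpha_2F_b$ is admissible, and $F_b(r)\le Ct_r\log n$. By definition, $\mathcal N_Gh=F_{b-h}-F_b$. Let $\delta_r=P(A_{b-h}(r)\triangle A_b(r))$. Then (7) and (10) give
$$|\mu_r-\mathcal N_Gh(r)-e_1(x_1(r))+e_2(x_2(r))|\le C\sqrt{\delta_r/n}.\tag{11}$$
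If $H$ is a test function with $\|H\|\le1$ and $|h_l|\le H(t_l)$ for $l\le r$, then (3) gives
$$\delta_r\le F_{b-H}(r)-F_{b+H}(r)\le C\|H\|F_b(r)^{3/4}.\tag{12}$$

(a) Take $H(t)=C\lambda\min(t,\mu_r^*+1/n)$. Then $\delta_r\le C\lambda(\mu_r^*+1/n)^{1/2}$, and this bound is trivial if $\|H\|>1$. Insert it in (11). Use (8) and (9) to replace $e_j(x_j(r))$ by $e_j(t_r)$.

(b) Suppose the bound holds before step $r$. Then (12) applies with $H=2\lambda n^{-1/2}(\log n)^2\psi$ and gives
$$\delta_r\le Cn^{-1/2}(\log n)^4t_r^{3/4}\le\sqrt{t_r/n}.$$
Since $|\mathcal N_Gh(r)|\le\delta_r$, the bounds (8), (9) and (11) give $|\mu_r|\le C(\log n)\sqrt{t_r/n}$. This completes the induction. ∎

#### Step 4: The blind phase

Put $\vartheta=\lambda^{-1/4}$ and
$$\Lambda(t)=n^{-1/2}\exp\{2(1+\vartheta)\lambda^2t+\lambda^{3/2}t^{1/3}\}=n^{-1/2+2ct+o(1)}.$$
We have $\int_0^\infty q_0(u)e^{-\gamma u}du=\sqrt{2/\gamma}$ and $\Lambda'(s)\ge\frac13\lambda^{3/2}s^{-2/3}\Lambda(s)$. Hence Lemma 3(a) gives
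$$\lambda\mathcal L\Lambda\le\{(1+\vartheta)^{-1/2}+C\lambda^{-1/2}\}\Lambda\le(1-\vartheta/4)\Lambda .\tag{13}$$
So $\lambda\mathcal L$ is a contraction for the norm $\sup|f|/\Lambda$, and the equation
$$y=n^{-1/2}w+\lambda\mathcal Ly\tag{14}$$
has a unique continuous solution. It is linear in $w$, hence centred Gaussian.

Whp $|w(s)-w(t)|\le(\log n)|s-t|^{1/6}$ for all $s,t$. On this event, (13) and Lemma 3(b) give, for $s\le t$,
$$|y(t)|\le n^{o(1)}\Lambda(t),\qquad|y(t)-y(s)|\le n^{o(1)}\Lambda(t)(t-s)^{1/6}.\tag{15}$$

**Lemma 6.** *Fix $0<\eta<\bar t/6$. Whp, $|y|\ge n^{-13c\eta}\Lambda$ on $[6\eta,\bar t]$. In particular, $y$ has constant sign there.*

*Proof.* For $t\ge\eta$, put $\mathcal L_0f(t)=\int_\eta^tq_0(t-s)f(s)ds$. By Lemma 3(a) and (15), we have $y=\lambda\mathcal L_0y+Q$ with
$$|Q(t)|\le\zeta+C\lambda\int_\eta^t|y|,\qquad\zeta=n^{-1/2+2c\eta+o(1)} .$$
Define
$$y^*(t)=\max\Big\{\lambda\zeta e^{\lambda^2(t-\eta)},\ \max_{\eta\le s\le t}|y(s)|e^{\lambda^2(t-s)}\Big\},\qquad Z(t)=2\lambda^2\int_\eta^ty .$$
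The function $e^{-\lambda^2t}y^*(t)$ is nondecreasing. So $|Q|\le Cy^*/\lambda$ and $\lambda\mathcal L_0y^*\le\sqrt2\,y^*$. The convolution $q_0*q_0$ equals $2$, so iterating the equation once gives $y=Z+\lambda\mathcal L_0Q+Q$. Hence
$$|y-Z|\le Cy^*/\lambda,\qquad Z'=2\lambda^2y .$$

Suppose $|y(s)|=y^*(s)$ for some $s\in[\eta,6\eta]$, say with $y(s)>0$. Consider the maximal interval starting at $s$ on which $y^*\le2Z$. On it, $y=(1+O(1/\lambda))Z$, so $Z$ grows at exponential rate $(2+o(1))\lambda^2$. This rate exceeds $\lambda^2$, which implies $y^*\le(1+O(1/\lambda))Z$. The interval is therefore all of $[s,\bar t]$. Since $y(s)\ge n^{-1/2}$, the conclusion follows in this case.

Suppose there is no such $s$. Looking at the maximum of $e^{-\lambda^2s}|y(s)|$ on $[\eta,6\eta]$, we get
$$|y(6\eta)|\le\lambda\zeta e^{5\eta\lambda^2}=n^{-1/2+7c\eta+o(1)}.\tag{16}$$
It remains to show that (16) is unlikely.

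Let $y_0$ solve (14) with $w$ replaced by $t(1-t)$, a function of bounded Cameron–Martin norm. By the Cauchy–Schwarz inequality, the standard deviation of $y(6\eta)$ is at least $y_0(6\eta)/C$. Positivity of $\mathcal L$ gives $y_0(t)\ge n^{-1/2}t(1-t)$. Put
$$f(t)=n^{-1/2}e^{-2\lambda}e^{3\lambda^2(t-\eta)/2}\,1_{t\ge\eta}.$$
Then $f<y_0$ on $[\eta,\eta+1/\lambda]$. At later times, Lemma 3(a) gives $\lambda\mathcal Lf\ge(\sqrt{4/3}-o(1))f>f$. So $y_0$ cannot meet $f$ for a first time after $\eta$.

The standard deviation of $y(6\eta)$ is thus at least $n^{-1/2+7.5c\eta-o(1)}$. Since $y(6\eta)$ is Gaussian, (16) has probability $o(1)$. ∎

**Lemma 7.** *Fix $t'<\tau$ with $t'\le\bar t$. There is $\omega>0$ such that whp $|\mu_r-y(t_r)|\le n^{-\omega/700}\Lambda(t_r)$ whenever $t_r\le t'$.*

*Proof.* Choose $\omega\in(0,1/3]$ with $\Lambda(t')\le n^{-\omega}$. Put $\ell=n^{-\omega/100}$ and $\varepsilon=\ell^{1/7}$. Extend $y$ by zero to negative times, and let $\tilde y(t)=\ell^{-1}\int_{t-\ell}^ty$. By (15),
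$$|\tilde y-y|\le n^{o(1)}\ell^{1/6}\Lambda=o(\vartheta\varepsilon)\Lambda .$$
Consider the test functions
$$f_\pm=\lambda\min(1,\psi/\sqrt\ell)\,\{\tilde y\pm(1+\vartheta/8)\varepsilon\Lambda\}.$$
Differentiating gives $\|f_\pm\|_t\le n^{o(1)}\Lambda(t)/\ell$.

Suppose the claim holds before step $r$. We check that $f_-(t_l)\le h_l\le f_+(t_l)$ for all $l\le r$.

- For $t_l>\ell$, this follows from (1), (15) and the induction hypothesis.
- On $[0,\ell]$, we have $|\tilde y|\le\varepsilon\Lambda/2$ by (15) and $y(0)=0$. Hence $\pm f_\pm\ge\frac12\varepsilon\ell^{-1/2}n^{-1/2}\psi$ there. This exceeds $|h_l|$ by Lemma 5(b).

The second case also shows that $f_+\le\lambda\{\tilde y+(1+\vartheta/8)\varepsilon\Lambda\}$ everywhere.

Now apply Lemma 5(a) and both parts of Lemma 4. The error in Lemma 5(a) is at most $\ell\Lambda(t_r)$, because $\mu_r^*\le\mu^*_{r-1}+C/n\le n^{-\omega+o(1)}$. The error in Lemma 4(b) is at most $n^{o(1)}\Lambda(t_r)\ell^{-1}\ell^{99/20}\le\ell\Lambda(t_r)$. Using (13) and (14), at time $t_r$,
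$$\mu_r\le n^{-1/2}w+\mathcal Lf_++2\ell\Lambda\le y+(1+\vartheta/6)(1-\vartheta/4)\varepsilon\Lambda+2\ell\Lambda\le y+\varepsilon\Lambda .$$
The lower bound follows in the same way from $f_-$. ∎

Set $I=1$ if $\mu_{\lceil n\tau/2\rceil}>0$, and $I=2$ otherwise. Fix a small $\eta>0$ and take $\bar t\ge\tau-\eta$. Apply Lemma 7 with $t'=\tau-\eta$, and then Lemma 6 with a parameter sufficiently small compared with $\eta$ and $\omega$. Whp,
$$|\mu_r|\le n^{-1/2+2ct_r+o(1)}\quad\text{for }t_r\le\tau-\eta,\tag{17}$$
$$(-1)^{I+1}\mu_r\ge n^{-1/2+2ct_r-c\eta}\quad\text{for }\eta\le t_r\le\tau-\eta .\tag{18}$$
Moreover, whp $(-1)^{I+1}$ is the sign of the centred Gaussian variable $y(\tau/2)$. Hence $P(I=1)\to1/2$.

If $\tau=1$, then (17) and the bound $|\mu_r|\le C(1-r/n)$ prove the theorem, since $\eta$ is arbitrary.

#### Step 5: The switch

Let $\tau<1$ and $\bar t=(1+\tau)/2$. Take $\eta$ so small that $c\eta<1/20$, $4\eta<\tau$ and $\tau+13000\eta<\bar t$. We treat $I=1$. The case $I=2$ is obtained by reversing the signs of $\mu$ and $h$ in the inequalities.

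Put $H=n^{-1/2+3c\eta}\psi$, so that $\|H\|\le n^{-1/3}$. By Lemma 5(b), (17) and (18), we have $h_l\ge-H(t_l)$ up to time $\tau-\eta$. Also $\mu_l\ge n^{-5c\eta}\ge n^{-1/4}$ for $t_l\in[\tau-2\eta,\tau-\eta]$.

For $n^{-5c\eta}\le x\le\lambda^{-1/2}$, define $d=d(x)=\max(900\lambda^{-2},x^{1/30})$.

*Claim.* Let $\tau-\eta\le s\le\bar t-2d$. Suppose $h_l\ge-H(t_l)$ for $t_l\le s$, and $\mu_l\ge x$ for $t_l\in[s-d,s]$. Then $h_r\ge0$ and $\mu_r\ge2x$ for $t_r\in(s,s+2d]$.

To prove this, let $f$ be the tent function on $[s-d,s]$ with height $15x/\sqrt d\le\lambda x/2$. Its norm is $30x/d\le30x^{29/30}$. We argue by induction on $r$. Since $\mu_{r-1}\ge x$, we have $h_r\ge0$, and so $h\ge f-H$ through step $r$.

By Lemma 3(a), $q(\cdot,t_r)\ge q_0(3d)-C\ge0.4/\sqrt d$ on $[s-d,s]$. Hence $\mathcal Lf(t_r)\ge3x$. Lemmas 4 and 5(a), together with (2), now give
$$\mu_r\ge3x-Cn^{-1/3}-Cx^{609/600}\ge2x .$$
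This proves the claim.

Since $d(2x)<2d(x)$, the claim can be iterated from $x=n^{-5c\eta}$ until the imbalance reaches $\lambda^{-1/2}$. The terms $x^{1/30}$ form a geometric series, so the time used is at most
$$1800\lambda^{-2}(5c\eta\log_2n+1)+C\lambda^{-1/60}\le13000\eta .$$
Thus the first step $r_1$ with $\mu_{r_1}\ge\lambda^{-1/2}$ satisfies $t_{r_1}=\tau+O(\eta)$. Before it, $|\mu_r|=O(\eta)$, by (17) and $|\mu_r-\mu_{r-1}|\le C/n$. The implied constants do not depend on $\eta$. These statements concern only the order of removal, so they hold whp in the original race.

In that race, call $i$ *tame* if $\max_r|Y_i(r)|<\lambda^{1/4}$. The supremum of a bridge has Gaussian tails, so Markov's inequality shows that whp all but $n/\lambda$ indices are tame.

While $\mu_{r-1}\ge\frac12\lambda^{-1/2}$, we have $h_r>2\lambda^{1/4}$. Every tame member of population 1 then outranks every tame member of population 2. Removing the other indices lowers $\mu$ by at most $C/\lambda$ in total, which is less than $\frac12\lambda^{-1/2}$. So from step $r_1$ until the last tame member of population 1 is removed, at most $n/\lambda$ members of population 2 are removed.

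During this period $\mu_r=(r-r_1)/n_1+o(1)$, and afterwards $\mu_r=(n-r)/n_2+o(1)$. Both expressions bound $\mu_r$ from above for all $r\ge r_1$, so $\mu_r$ equals their minimum up to $o(1)$. Hence whp
$$\max_r|\mu_r-m_1(r/n)|=O(\eta).$$
Letting $\eta\downarrow0$ and using Lemma 1(b) proves Theorem 1. ∎

### Proof of Theorem 2

Let $\rho(S)$ be the empirical correlation between $\mathbf 1_S$ and $z$. Then $\Delta(u_S^\top z)^2=\lambda\sqrt n\,\rho(S)^2$. Whp the operator norm of $W$ is at most $3\sqrt n$. So Lemma 1(a) gives, uniformly in $S$,
$$\frac{d_w(S,S^c)-a_n}{a_n'\lambda\sqrt n}=\rho(S)^2+O(1/\lambda).\tag{19}$$

(a) The true partition has $\rho^2=1$. With $t=r/n$, we have
$$\rho(C_1^{(r)})^2=\frac{\alpha_1\alpha_2\mu_r^2}{t(1-t)} .$$
Both $|\mu_r|$ and $m_I(t)$ are at most $C\min(t,1-t)$. By Theorem 1, we may therefore replace $\mu_r^2$ by $m_I(t)^2$ with a uniform error $o_P(1)$.

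(b) If $c\le1/4$, then $m_I\equiv0$, and Theorem 1 gives the claim.

(c) Put $t^*=\alpha_I+(1-\alpha_I)\tau$. The curve in (a) vanishes on $[0,\tau]$, increases strictly on $[\tau,t^*]$ and decreases strictly on $[t^*,1]$. Hence $N_{max}/n=t^*+o_P(1)$, and $(-1)^{I+1}\mu_{N_{max}}=1-\tau+o_P(1)$. The identities
$$N_1(r)/n_1=r/n+\alpha_2\mu_r,\qquad N_2(r)/n_2=r/n-\alpha_1\mu_r$$
now give the two fractions. For equal sizes, the misclassification rate tends to $\tau/2=1/(8c)$.

(d) By (19), the exact maximizer has $1-\rho^2=O(1/\lambda)$ whp. The within-cluster sum of squares of $z$ equals $n\alpha_1\alpha_2(1-\rho^2)$. It is at least half the number of observations that are in the minority of their cluster, so this number is $O(n/\lambda)$. Since the $\alpha_j$ are bounded away from zero, the two clusters have different majority populations. The misclassification rate is therefore $O_P(1/\lambda)$. ∎
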